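# The Cost of Conformal Coverage on All Large Subgroups under Hölder Smoothness: A Posteriori Corrections and Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deutschmann, Rigotti and Rodríguez Martínez bounded the coverage of a conformal interval on every subgroup of probability $\rho$ in terms of the mutual information between score and input. That quantity is unknown, so the bound does not itself yield a valid method. We determine the cost of obtaining one.

Suppose that the input has a density on $[0,1]^d$ bounded above and below, and that the conditional score distribution is $\beta$-Hölder in the input, with $\beta\le1$ and known constants. Consider threshold methods that cover every subgroup of probability at least $\rho\le 1/8$, in finite samples and on average over $N$ calibration points. Over distributions with mutual information at most $I$, their minimax excess size, measured by a capped logarithmic loss, is of order
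$$\min\Big\{N^{-\beta/(\beta+d)},\ \sqrt{I/\rho}+(N\rho)^{-2\beta/(3\beta+d)}\Big\}.$$
The second rate is attained by shifting the nominal level by an unbiased, possibly negative, estimate of the dependence. For $I=0$ and fixed $\rho$, it is smaller than the least dependence that a test can detect.

For fixed $\rho$ and $\beta<\bar\gamma\le\min(1,d/4)$, one such method can be rate-optimal at every smoothness in $[\beta,\bar\gamma]$ if and only if $\bar\gamma\le2\beta d/(\beta+d)$. Pointwise coverage admits no such adaptation.

## 1 Introduction

Split conformal prediction guarantees coverage on average over inputs. Without assumptions, coverage at each input requires uninformative intervals [2, 3]. Even coverage on all subgroups of probability $\rho$ can do essentially no better than lowering the risk from $\alpha$ to $\alpha\rho$ [4]. Smoothness removes these obstructions, but calibrating within small neighbourhoods is expensive in high dimension.

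Deutschmann, Rigotti and Rodríguez Martínez [1] take another route. They rescale the score to make it nearly independent of the input, and calibrate globally. They show that the coverage lost on a subgroup of probability $\rho$ is at most $\sqrt{1-e^{-\mathrm{MI}}}/\rho$, where $\mathrm{MI}$ is the score-input mutual information.

This leaves a basic question. Can a method cover all these subgroups whether or not the score is good, and pay less when it is? The obvious approach subtracts an upper confidence bound on the dependence from the nominal level. It pays the detection radius of nonparametric testing, $N^{-2\beta/(4\beta+d)}$ [12]. We show that this is suboptimal, and find the optimal cost.

### 1.1 Contributions

All results concern coverage averaged over calibration data, and use known bounds on the input distribution.

- We find the minimax excess size jointly in $N$, $\rho$ and $\mathrm{MI}$ for Hölder smoothness $\beta\le1$. For $1<\beta\le d$, we find it in the regime where the correction gives the smaller rate (Theorem 1).
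- For $M$ comparably likely categories and arbitrary atomless scores, we find the analogous rate. If the score is independent of the input, the excess vanishes for $M=o(N^2\rho^2)$ (Theorem 2).
- We find the exact range of adaptation to unknown smoothness, for fixed $\rho$ and smoothness up to $\min(1,d/4)$ (Theorem 3).
- We give a correction that applies to any base method and any bounded positive semidefinite kernel (Theorem 4).

### 1.2 Related Work

**Localized calibration.** Lei and Wasserman [3] calibrate within cells, and [5, 6] use kernel weights. The recent analyses [7, 8] bound coverage errors by a localization bias plus a standard deviation. In [8] this gives $N^{-\beta/(2\beta+d)}$, up to logarithms, for the realized set with high probability. Our criterion is different: exact coverage in expectation, and expected excess size. The first term of our rate is attained by the cell method of [3].

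**Subgroup guarantees.** Our coverage notion is due to Barber et al. [4]. Their positive result restricts subgroups to a class of VC dimension below the sample size. Gibbs et al. [9] treat linear and kernel classes of covariate shifts. We allow all measurable subgroups. Lee and Barber [10] showed, for conditional means, that repeated inputs permit distribution-free inference up to support size $N^2$.

**Quadratic statistics and adaptation.** Our dependence estimate is a kernel U-statistic of the kind used to test quantile models [11]. Such statistics give $L^2$ confidence balls that adapt up to twice the baseline smoothness [13], while pointwise confidence intervals cannot adapt [14]. Our lower bound combines Ingster's mixtures [12] with a change-of-measure argument as in [15]. The new step is to use the estimate linearly, without turning it into a confidence bound.

### 1.3 Definitions

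Fix $\alpha\in(0,1)$ and a score $s(x,y)\ge0$, such as the absolute error of a trained model. We observe $N$ i.i.d. pairs $(X_i,s_i)$, and $(X,s)$ is an independent test pair. Conditional score laws are assumed atomless. Write $S(t|x)=\mathbb P(s>t\mid X=x)$.

A *method* is a possibly randomized threshold $\hat q(x)\in[0,\infty]$, with prediction set $\{y:s(x,y)\le\hat q(x)\}$. It *abstains* when $\hat q=\infty$. Its realized miscoverage is $\pi(x)=S(\hat q(x)|x)$.

We use two models, with known $A\ge1$ and $L>0$.

- In $\mathcal P_\beta$, the input has a density $p\in[1/A,A]$ on $[0,1]^d$. For each $t$, the derivatives of $S(t|\cdot)$ of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$, for the sup-norm distance.
- In $\mathcal P^M$, the input takes $M$ values with probabilities in $[1/(AM),A/M]$. The conditional score laws are otherwise arbitrary.

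Unless stated otherwise, constants $c,C>0$ depend only on $\alpha,\beta,d,L,A$. We write $\|\cdot\|_P$ for the $L^2$ norm under the input law.

## 2 Subgroup Coverage and Score-Input Dependence

### 2.1 Coverage and Excess Size

**Definition 1 ($\rho$-validity).** A method is $\rho$-valid on a model if, for every law in the model and every measurable $\omega$ with $\mathbb P(X\in\omega)\ge\rho$,
$$\mathbb E[\pi(X)\mid X\in\omega]\le\alpha .$$

Validity for all $\rho>0$ is the strong conditional coverage of [1]. We call it pointwise coverage.

**Definition 2 (excess size).** The excess size is $\mathcal E=\mathbb E\,\ell(\pi(X))$, where $\ell(u)=\min\{\log(\alpha/u),2\}$.

For Laplace errors, $\ell(\pi(x))$ is the excess half-width over the oracle interval, in units of the local mean error and capped at 2. Taylor's formula gives, on $[0,1]$,
$$\frac{\alpha-u}{\alpha}+\frac{(\alpha-u)^2}{2}\ \le\ \ell(u)\ \le\ \frac{\alpha-u}{\alpha}+C(\alpha-u)^2. \tag{1}$$

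Our upper bounds hold for every loss that is at most
$$w(X)\,(\alpha-\pi(X))+C(\alpha-\pi(X))^2,\qquad 0\le w\le C. \tag{2}$$
This includes the capped excess length whenever the conditional density of the absolute error is bounded below and Lipschitz near its $(1-\alpha)$-quantile, uniformly in $x$.

### 2.2 The Minimax Cost

Let $\mathcal R(I)$ be the infimum, over methods that are $\rho$-valid on the **whole** model, of the worst excess size over laws in the model with $\mathrm{MI}(X,s)\le I$. A method may be tuned to $I$, but must remain valid when this bound is false.

**Theorem 1 (Hölder model).** *Let $N\ge1$, $0<\rho\le1/8$ and $I\in[0,\infty]$. Put*
$$r_{\rm loc}=N^{-\beta/(\beta+d)},\qquad r_{\rm cor}=\sqrt{I/\rho}+(N\rho)^{-2\beta/(3\beta+d)} .$$
*On $\mathcal P_\beta$:*

*(a) for every $\beta>0$, $\ \mathcal R(I)\ge c\min\{r_{\rm loc},r_{\rm cor}\}$;*

*(b) for $\beta\le d$, $\ \mathcal R(I)\le Cr_{\rm cor}$;*

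*(c) for $\beta\le1$, $\ \mathcal R(I)\le Cr_{\rm loc}$.*

*Hence $\mathcal R(I)\asymp\min\{r_{\rm loc},r_{\rm cor}\}$ when $\beta\le1$, and also when $1<\beta\le d$ and $r_{\rm cor}\le r_{\rm loc}$.*

Mutual information therefore enters as $\sqrt{I/\rho}$. The term $(N\rho)^{-2\beta/(3\beta+d)}$ is the cost of not being told that the score is good.

It is suggested in [1] that bounds of this type must fail on small subgroups. Part (a) makes this precise for all methods. If $\beta<d$ and $\rho\le N^{-(d-\beta)/(2d+2\beta)}$, the cost is at least $cr_{\rm loc}$ even when $I=0$.

**Theorem 2 (categorical inputs).** *Let $M$ be a multiple of 4 and $0<\rho\le1/8$. On $\mathcal P^M$, with constants depending only on $\alpha$ and $A$,*
$$\mathcal R(I)\asymp\min\Big\{1,\ \frac MN,\ \sqrt{\frac I\rho}+\Big(\frac{M}{N^2\rho^2}\Big)^{1/3}\Big\}.$$

A good score can thus be given coverage on all large unions of categories at vanishing cost, even when most categories never occur in the sample.

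### 2.3 Adaptation to Unknown Smoothness

By Theorem 1 with $I=\infty$, the minimax excess on $\mathcal P_\gamma$ is of order $N^{-\gamma/(\gamma+d)}$ when $\gamma\le1$ is known.

**Theorem 3 (range of adaptation).** *Fix $0<\rho\le1/8$ and $0<\beta<\bar\gamma\le\min(1,d/4)$. The following are equivalent.*

1. *For each $N$ there is one method that is $\rho$-valid on $\mathcal P_\beta$ and satisfies $\sup_{\mathcal P_\gamma}\mathcal E=O(N^{-\gamma/(\gamma+d)})$ for every $\gamma\in[\beta,\bar\gamma]$.*
2. *$\bar\gamma\le 2\beta d/(\beta+d)$.*

The threshold is the harmonic mean of $\beta$ and $d$. In contrast, letting $\rho\to0$ in Theorem 1(a) shows that pointwise coverage on $\mathcal P_\beta$ costs $N^{-\beta/(\beta+d)}$ even under score-input independence.

## 3 Theoretical Results: A Posteriori Level Corrections

### 3.1 A Linear Correction

Suppose that the coverage deficit on every subgroup is at most $\delta$. Suppose also that $U$ is unbiased for $\delta^2$, with standard deviation $\Delta$. A confidence bound on $\delta$ costs $\Delta^{1/2}$.

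We instead use $\delta\le\varepsilon+\delta^2/\varepsilon$ and lower the level by $\varepsilon+U/\varepsilon$. Coverage is averaged over the data, so the centred noise in $U/\varepsilon$ costs only its variance. At $\delta=0$ the total is $\varepsilon+\Delta^2/\varepsilon^2$, whose minimum is of order $\Delta^{2/3}$.

The difficulty is that the deficit depends on the level, which is now random and depends on $U$. We assume no smoothness in the level. We therefore estimate the deficit under a heavy-tailed distribution of levels, and randomize the final level so that this distribution controls it.

### 3.2 The Corrected Level

Let $b=10^{-5}\min(\alpha,1-\alpha)$, let $B$ be a large constant, and put $\sigma=\sqrt\varepsilon$. We take $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant. In particular $B\varepsilon\le\sigma\le b$. Let $\nu$ be the probability measure on $[\alpha-4b,\alpha+4b]$ with density proportional to $(\sigma+|a-\alpha|)^{-2}$.

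A first sample $\mathcal D_1$ provides thresholds $t(a,x)$, indexed by the nominal level $a$. An independent *audit* sample of size $n\ge2$ provides residuals $\xi_i(a)\in[-1,1]$. Given a kernel $K$, put
$$U=\frac1{n(n-1)}\sum_{i\ne j}K(X_i,X_j)\int\xi_i(a)\xi_j(a)\,\nu(da),\qquad T=\frac U\varepsilon,\qquad \bar T=\max(T,-b). \tag{3}$$
If $T>b$, abstain. Otherwise draw $V$ uniformly on $[-1,1]$ and output $\hat q(x)=t(\hat a,x)$, where
$$\hat a=\alpha-B\varepsilon-\bar T+(\sigma+|\bar T|)\,V. \tag{4}$$

### 3.3 Coverage Guarantee

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be bounded, with a separable feature space. Suppose that known numbers $\lambda\ge1$ and $v$ satisfy
$$\mathbb E\langle\phi(X),z\rangle^2\le\lambda\|z\|^2\ \text{ for all }z,\qquad \mathbb EK(X_1,X_2)^2\le v^2. \tag{5}$$

**Theorem 4 (any base method).** *Let $t(a,x)$ be arbitrary measurable thresholds fitted on $\mathcal D_1$, and take $\xi_i(a)=1\{s_i>t(a,X_i)\}-a$. There are $B,\varepsilon_0,C$, depending only on $\alpha$, such that the following holds whenever*
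$$\max\{(\lambda/n)^{1/2},(v/n)^{2/3}\}\le\varepsilon\le\varepsilon_0 .$$
*For every $f=\langle\phi,z\rangle\ge0$ with $\|z\|\le1$ and $\mathbb Ef(X)=1$, we have $\mathbb E[f(X)\pi(X)]\le\alpha$. Moreover,*
$$\mathcal E\le C\Big(\varepsilon+\frac{\lambda\Gamma^2}{\varepsilon}\Big),\qquad \Gamma^2=\mathbb E\int\big(S(t(a,X)|X)-a\big)^2\,\nu(da).$$

The base method may be the rescaled Jackknife+ of [1], with any tuning on $\mathcal D_1$. For Theorems 1–3 we use cellwise thresholds and a projection kernel, as described in Section S.1. That version keeps global coverage $1-\alpha$ even if the smoothness assumption fails.

## 4 Limitations and Risks

**Assumptions.** Coverage on all measurable subgroups needs a known baseline smoothness. Some such assumption is unavoidable [4]. For $\beta>1$ we do not prove the upper bound $r_{\rm loc}$. The lower bounds concern methods that threshold the given score.

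**Constants and abstention.** The constants are chosen to shorten the proofs and are too conservative for direct use. The method can abstain, which is why the loss is capped.

**Risks.** The guarantees average over calibration data and randomization, and the rates rely on this. On a given sample the corrected level can exceed $\alpha$. These results are not calibration-conditional (PAC) certificates.

## 5 Conclusions

Under the stated assumptions, weak score-input dependence can be converted into finite-sample coverage on all large subgroups, without trusting the score. A rate-optimal conversion uses an unbiased estimate of the dependence. The same device permits adaptation to smoothness that pointwise coverage forbids. Practical constants, and adaptation beyond smoothness $\min(1,d/4)$, are not addressed here.

---

# Supplementary Material

## S.1 Algorithm

The parameters are $\varepsilon$ and a partition of $[0,1]^d$ into $m$ equal dyadic cubes, called *coarse*. We require $\beta\le d$ and
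$$(N\rho)^{-2\beta/(3\beta+d)}\le\varepsilon\le\varepsilon_0,\qquad m\le\min\{\varepsilon N,\varepsilon^{-d/\beta}\}. \tag{6}$$

**Algorithm S.1 (cellwise calibration with level correction).**

1. Put $n=\lfloor N/7\rfloor$. Take disjoint samples: $\mathcal D_1$ of size $n$, an audit sample of size $n$, and a reserve of size $2n$.
2. Suppose the coarse cube $Q$ contains $n_Q$ points of $\mathcal D_1$. Let $t_Q(a)$ be their $\lfloor a(n_Q+1)\rfloor$-th largest score, or $\infty$ if this index is zero. Put $t(a,x)=t_Q(a)$ for $x\in Q$.
3. Match each audit point with the first unused reserve point in the same coarse cube, whose score we call $s_i'$. Put
$$\xi_i(a)=1\{s_i>t(a,X_i)\}-1\{s_i'>t(a,X_i)\}.$$
Abstain if a match is unavailable or some $n_Q<n/(2Am)$.
4. Let $M$ be the least power of $2^d$ that is at least $\varepsilon^{-d/\beta}$. Let $\mathcal V$ be the space of piecewise polynomials of degree less than $\beta$ on $M$ equal dyadic cubes, called *fine*. Let $K$ be $A/\rho$ times the kernel of the orthogonal projection $\Pi$ onto $\mathcal V$ in $L^2(dx)$.
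5. Apply (3) and (4).

By Chernoff's bound, step 3 abstains with probability at most $Cme^{-cN/m}$. It never abstains when $m=1$.

We analyse the *ideal* version, in which the reserve is unlimited. Then the pairs $(X_i,\xi_i)$ are i.i.d. given $\mathcal D_1$. The actual algorithm differs only by further abstentions. These cannot increase miscoverage, and add at most a constant times their probability to $\mathcal E$.

## S.2 Coverage and Size Guarantees

The argument has three parts:

- we analyse rule (4) using only two moments of $T$;
- we compute those moments;
- we apply both results to the base thresholds.

### S.2.1 The level rule

Write $\tilde a=\hat a\,1\{T\le b\}$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm.

**Lemma S.1.** *Suppose $\mathbb ET=\mu\ge0$ and $\operatorname{Var}T\le C_1\varepsilon(1+\mu)$. Let $g$ be a deterministic measurable function.*

*(i) If $0\le a+g(a)\le1$ and $\|g\|_\nu\le\sqrt{\varepsilon\mu}+\eta$ with $\eta\ge0$, then*
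$$\mathbb E\big[(\hat a+g(\hat a))1\{T\le b\}\big]\le\alpha-B\varepsilon+C(\varepsilon+\eta^2/\varepsilon),$$
*where $C$ depends only on $\alpha$ and $C_1$.*

*(ii) With $C$ also depending on $B$, both $\alpha-\mathbb E\tilde a$ and $\mathbb E(\tilde a-\alpha)^2$ are at most $C(\varepsilon+\mu)$. Furthermore,*
$$\mathbb E\big[|g(\hat a)|1\{T\le b\}\big]\le C\big(\varepsilon+\mu+\|g\|_\nu^2/\varepsilon\big).$$

*Proof.* Put $W=\sigma+|\bar T|$. Given a value $T\le b$, the level $\hat a$ has density $1/(2W)$ on a set where $|a-\alpha|\le2W\le4b$.

The density of $\nu$ is at least $\sigma/(2(\sigma+|a-\alpha|)^2)$. On that set it is therefore at least $\sigma/(18W^2)$. So the conditional law of $\hat a$ is at most $(9W/\sigma)\nu$.

If $\mu\le1$, then $\mathbb E|T|\le\mu+C\sigma$. In all cases $|\bar T|\le b$ on $\{T\le b\}$. Hence $\mathbb E[W1\{T\le b\}]\le C\sigma+\min(\mu,1)$, and
$$\mathbb E\big[|g(\hat a)|1\{T\le b\}\big]\le C\|g\|_\nu+9\min(\mu,1)\,\|g\|_\nu/\sigma. \tag{7}$$
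The last claim of (ii) follows from $2xy\le x^2+y^2$.

We next prove (i). If $\mu>2b$, Chebyshev's inequality gives $\mathbb P(T\le b)\le C\varepsilon$. This suffices because $\alpha\ge B\varepsilon$.

Now let $\mu\le2b$, and put $\mu'=\min(\mu,b/2)\ge\mu/4$. Then
$$\min(T,b)\ \ge\ \mu'+\min(T-\mu,b/2)\ \ge\ \mu'+(T-\mu)-\frac{(T-\mu)^2}{2b}.$$
Since $V$ is centred, $\bar T\ge T$, and $\alpha-B\varepsilon-b\ge0$, we obtain
$$\mathbb E\tilde a\le\alpha-B\varepsilon-\mathbb E\min(T,b)\le\alpha-B\varepsilon-\mu/4+C\varepsilon .$$
By (7), the contribution of $g$ is at most
$$C(\sigma\sqrt\mu+\eta)+9\mu^{3/2}+\frac{9\mu\eta}{\sigma}\ \le\ \frac\mu8+9\mu^{3/2}+\frac92\mu^2+C\Big(\varepsilon+\frac{\eta^2}\varepsilon\Big).$$
As $\mu\le2b\le10^{-5}$, the three terms in $\mu$ sum to at most $\mu/4$. This proves (i).

The remaining claims of (ii) are trivial if $\mu>1$. Otherwise $\mathbb ET^2\le C(\varepsilon+\mu)$. Checking the cases $T<-b$, $|T|\le b$ and $T>b$ gives
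$$|\tilde a-\alpha|\le2\sigma+C|T|,\qquad \mathbb E[\alpha-\tilde a\mid T]\le B\varepsilon+T+CT^2.$$
Taking expectations finishes the proof. ∎

### S.2.2 Moments of the dependence estimate

**Lemma S.2.** *Let $(X_i,\xi_i)$ be i.i.d. with $|\xi_i|\le1$, and assume (5). Put $e_a(x)=\mathbb E[\xi_1(a)\mid X_1=x]$ and $z_a=\mathbb E[\phi(X)e_a(X)]$. Then*
$$\mathbb EU=\int\|z_a\|^2d\nu\le\lambda\int\|e_a\|_P^2\,d\nu,\qquad \operatorname{Var}U\le\frac{4\lambda\,\mathbb EU}{n}+\frac{4v^2}{n^2}.$$

*Proof.* Independence gives the mean. Also $\|z_a\|^2=\mathbb E[e_a(X)\langle\phi(X),z_a\rangle]\le\sqrt\lambda\,\|e_a\|_P\|z_a\|$.

Let $H_{12}$ be the summand in (3). By Hoeffding's variance formula,
$$\operatorname{Var}U\le\frac4n\,\mathbb E\big(\mathbb E[H_{12}\mid X_1,\xi_1]\big)^2+\frac4{n^2}\,\mathbb EH_{12}^2 .$$
The conditional expectation is $\int\xi_1(a)\langle\phi(X_1),z_a\rangle\,d\nu$. Its second moment is at most $\lambda\int\|z_a\|^2d\nu$. Finally, $|H_{12}|\le|K(X_1,X_2)|$. ∎

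*Proof of Theorem 4.* Condition on $\mathcal D_1$. Lemma S.2 gives $\operatorname{Var}T\le4\varepsilon(1+\mu)$.

The $f$-weighted miscoverage at level $a$ is $a+g(a)$, where $g(a)=\langle z,z_a\rangle$. Thus $\|g\|_\nu^2\le\mathbb EU=\varepsilon\mu$. Lemma S.1(i) with $\eta=0$ gives coverage once $B$ is large enough.

For the size, $\pi(X)=\tilde a+e_{\hat a}(X)1\{T\le b\}$ with $|e_a|\le1$. Insert this in (2), and apply Lemma S.1(ii) with $g(a)=\|e_a\|_P$. Then use $\mu\le\lambda\|g\|_\nu^2/\varepsilon$ and average over $\mathcal D_1$. ∎

### S.2.3 Cellwise thresholds

For a coarse cube $Q$, put $p_Q=\mathbb P(X\in Q)$ and $S_Q(t)=\mathbb P(s>t\mid X\in Q)$. In the ideal Algorithm S.1, for $x\in Q$,
$$e_a(x)=S(t_Q(a)|x)-S_Q(t_Q(a)).$$
The miscoverage at $x$ and level $a$ is $a+e_a(x)+\zeta_Q(a)$, where $\zeta_Q(a)=S_Q(t_Q(a))-a$.

Put $H^2=\int\|e_a\|_P^2\,d\nu$. Let $\mathcal G$ be the event that every $n_Q\ge n/(2Am)$.

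**Proposition S.3.** *Assume $\beta\le d$, condition (6), a law in $\mathcal P_\beta$, and $\mathbb P(X\in\omega)\ge\rho$. There are nonnegative functions $R_\omega,R$ of $\mathcal D_1$ such that the ideal algorithm satisfies*
$$\mathbb E[\pi(X)\mid X\in\omega,\mathcal D_1]\le\alpha-(B-C_2)\varepsilon+R_\omega, \tag{8}$$
$$\mathbb E[\ell(\pi(X))\mid\mathcal D_1]\le C\Big(\varepsilon+\frac{H^2}{\rho\varepsilon}+R\Big)\quad\text{on }\mathcal G. \tag{9}$$
*Both $\mathbb ER_\omega$ and $\mathbb ER$ are at most $C_2/(N\rho\varepsilon)\le C_2\varepsilon$, and $C_2$ does not depend on $B$.*

We fix $B=3C_2$ from now on. Averaging (8) then shows that the algorithm is $\rho$-valid.

*Proof.* Off $\mathcal G$ the algorithm abstains, so (8) holds, and we set $R_\omega=R=0$ there. We work on $\mathcal G$.

*Moments of $T$.* Condition (5) holds with $\lambda=A^2/\rho$ and $v^2=A^4\dim\mathcal V/\rho^2$. By (6) and $\beta\le d$,
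$$\frac1{N\rho}\le\varepsilon^2,\qquad \frac{M}{(N\rho)^2}\le C\varepsilon^3. \tag{10}$$
Given $\mathcal D_1$, Lemma S.2 therefore yields $\operatorname{Var}T\le C\varepsilon(1+\mu)$ and $\mu\le CH^2/(\rho\varepsilon)$.

*Dependence within cubes.* Let $\bar e_a$ be the projection of $e_a$ onto $\mathcal V$ for the norm $\|\cdot\|_P$. The fine partition refines the coarse one. So on each fine cube, $e_a$ is uniformly within $CM^{-\beta/d}\le C\varepsilon$ of a Taylor polynomial.

On that cube, $\bar e_a$ differs from this polynomial by a polynomial with root mean square at most $C\varepsilon$. Norms on polynomials of bounded degree are equivalent, so $\|e_a-\bar e_a\|_\infty\le C\varepsilon$. Also
$$\|\bar e_a\|_P^2=\int\Pi(pe_a)\,\bar e_a\,dx\le\sqrt A\,\|\Pi(pe_a)\|_{L^2(dx)}\|\bar e_a\|_P=\sqrt\rho\,\|z_a\|\,\|\bar e_a\|_P. \tag{11}$$
By Cauchy–Schwarz,
$$|\mathbb E[e_a(X)\mid X\in\omega]|\le\|\bar e_a\|_P/\sqrt\rho+C\varepsilon\le\|z_a\|+C\varepsilon. \tag{12}$$

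*Threshold noise.* Condition on the counts $(n_Q)$, and write $\mathbb E'$ for the resulting expectation. The processes $\zeta_Q$ are independent, and $S_Q(t_Q(a))$ is a uniform order statistic, or zero when the index is zero. Thus $|\mathbb E'\zeta_Q(a)|$ and the variance of $\zeta_Q(a)$ are at most $1/(n_Q+1)\le Cm/N\le C\varepsilon$.

Take weights $0\le w_Q\le Cp_Q/\rho$ with $\sum_Qw_Q\le C$, and put $Z=\sum_Qw_Q\zeta_Q$. Since $p_Q\le A/m$,
$$\|Z\|_\nu\le C\varepsilon+\|Z-\mathbb E'Z\|_\nu,\qquad \mathbb E'\|Z-\mathbb E'Z\|_\nu^2\le\frac{Cm}N\sum_Qw_Q^2\le\frac C{N\rho}. \tag{13}$$

Put $Y=\sum_Qp_Q\sup_a\zeta_Q(a)^2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E'\sup_a\zeta_Q(a)^{2j}\le C(m/N)^j$ for $j=1,2$. Hence
$$Y\le C\varepsilon+(Y-\mathbb E'Y)^2/\varepsilon,\qquad \mathbb E'(Y-\mathbb E'Y)^2\le Cm/N^2\le C/N. \tag{14}$$

*Coverage.* Take $w_Q=\mathbb P(X\in Q\mid X\in\omega)$ and $g(a)=\mathbb E[e_a(X)\mid X\in\omega]+Z(a)$. By (12) and (13), Lemma S.1(i) applies with $\eta=C\varepsilon+\|Z-\mathbb E'Z\|_\nu$. This gives (8) with $R_\omega=C\|Z-\mathbb E'Z\|_\nu^2/\varepsilon$.

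When $\omega$ is the whole space, $\mathbb Ee_a(X)=0$. In that case (12), and hence smoothness, is not needed.

*Size.* Take $w_Q=\mathbb E[w(X)1\{X\in Q\}]$. The average of (2) over $X$ is at most
$$\mathbb E[w(X)]\,(\alpha-\tilde a)+C(\alpha-\tilde a)^2+\big(C\|e_{\hat a}\|_P+|Z(\hat a)|\big)1\{T\le b\}+CY.$$
Lemma S.1(ii), together with (13) and (14), gives (9) with
$$R=\big(\|Z-\mathbb E'Z\|_\nu^2+(Y-\mathbb E'Y)^2\big)/\varepsilon. \qquad ∎$$

### S.2.4 Upper bounds in Theorems 1 and 2

Always abstaining has excess 2. We may therefore assume that the claimed bound is below a small constant.

*Theorem 1(b).* Take $m=1$ and $\varepsilon=r_{\rm cor}$. By Pinsker's inequality, $\operatorname{Var}S(t|X)\le\mathrm{MI}(X,s)/2$ for every $t$. If $\mathrm{MI}\le I$, then $H^2\le I/2\le\rho\varepsilon^2$. Averaging (9) gives $\mathcal E\le C\varepsilon$.

*Theorem 1(c).* Use $m\asymp N^{d/(\beta+d)}$ cubes and the thresholds $t_Q(a)$ at the fixed level $a=\alpha-Lm^{-\beta/d}$, without any audit. Since $|e_a|\le Lm^{-\beta/d}$ and $\mathbb E\zeta_Q(a)\le0$, we have $\mathbb E\pi(x)\le\alpha$ for every $x$.

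Binomial counts satisfy $\mathbb E(n_Q+1)^{-1}\le1/(np_Q)$. So (1) gives $\mathcal E\le C(m^{-\beta/d}+m/N)\le Cr_{\rm loc}$.

*Theorem 2.* Calibrating each category separately gives $\mathcal E\le CM/N$ in the same way.

It remains to treat the case $(M/(N\rho)^2)^{1/3}<M/N$. Then $M^2>N/\rho^2\ge N\rho$, so
$$\varepsilon=\sqrt{I/\rho}+\big(M/(N\rho)^2\big)^{1/3}$$
satisfies (10). Run Algorithm S.1 with $m=1$, with $\mathcal V$ the space of all functions on the categories, and with the uniform law in place of $dx$. Now $\bar e_a=e_a$. The proofs of Proposition S.3 and Theorem 1(b) apply unchanged. ∎

## S.3 Method-Agnostic Lower Bounds

### S.3.1 A family of perturbations

Let $X$ be uniform, and divide its space into $M$ cells of equal mass. On each cell $Q$, place a copy $\psi_Q$ of one mean-zero function with values in $[-1,1]$. Choose it to equal $1$ on one quarter of the cell and $-1$ on another quarter. Call these two quarters the *cores*.

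Put $k=\min\{M,\lfloor1/(8\rho)\rfloor\}$, and form $G=\lfloor M/k\rfloor$ disjoint blocks of $k$ cells. A parameter $\theta$ selects one cell and one sign in each block. Let $f_\theta$ be $\delta$ times the sum of the selected signed functions. Define $P_\theta$ by
$$S(t|x)=u+f_\theta(x)\,u(1-u),\qquad u=e^{-t}.$$
Let $P_0$ correspond to $f=0$, which gives Laplace errors independent of the input.

Relative to $P_0$, the density of $P_\theta$ is $1+f_\theta(x)(1-2u)$. The marginals are unchanged, so
$$\mathrm{MI}(P_\theta)\le\chi^2(P_\theta\|P_0)=\tfrac13\,\mathbb Ef_\theta(X)^2\le\delta^2/k. \tag{15}$$

Let $\omega_\theta$ be the union of the cores on which $f_\theta=\delta$. Its mass is $G/(4M)\ge1/(8k)\ge\rho$. Let $\Omega$ be the union of all cores in the blocks. Its mass lies in $[1/4,1/2]$.

**Lemma S.4.** *There are $c,\delta_0>0$, depending only on $\alpha$, with the following property. Let $\delta\le\min\{\delta_0,M/N\}$, and let a method be $\rho$-valid at $P_0$ and at every $P_\theta$. Then:*

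*(a) if also $\delta^3\le Mk^2/N^2$, then $\mathcal E(P_0)\ge c\delta$;*

*(b) $\max_\theta\mathcal E(P_\theta)\ge c\delta$.*

*Proof.* We compare two experiments.

- In experiment 1, $\theta$ is uniform, the data come from $P_\theta$, and the test input is uniform on $\omega_\theta$.
- In experiment 2, the test input is uniform on $\Omega$. Independently of it, the data come from $P_0$ in case (a), and from $P_{\theta'}$ with $\theta'$ uniform in case (b).

In both experiments $X$ is uniform on $\Omega$. In the first, $X$ determines $\theta$ in its own block, while the other blocks remain independent and uniform. Let $\chi^2$ be the chi-square divergence of the law of $(X,\text{data})$ in experiment 1 from its law in experiment 2.

*Step 1: $\chi^2\le C\delta$.* Put $y=N\delta^2/M\le\delta$.

In case (a), take conditionally independent copies $\theta,\tilde\theta$ given $X$. Then
$$1+\chi^2=\mathbb E\big(1+\tfrac13\langle f_\theta,f_{\tilde\theta}\rangle_P\big)^N .$$
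The inner product is $\delta^2\|\psi_Q\|_P^2\le\delta^2/M$ times a sum over blocks. The block of $X$ contributes 1. Each other block contributes $\pm1$ with probability $1/(2k)$ each, and zero otherwise. Therefore
$$1+\chi^2\le e^y\Big(1+\frac{\cosh y-1}k\Big)^G\le\exp\Big(y+\frac{My^2}{k^2}\Big)\le e^{2\delta}.$$

In case (b), couple $\theta$ and $\theta'$ to agree outside the block of $X$. Then $\|f_\theta-f_{\theta'}\|_P^2\le4\delta^2/M$, and the densities are at least $1/2$. Joint convexity of the divergence gives $1+\chi^2\le(1+3\delta^2/M)^N\le e^{3\delta}$.

*Step 2: small excess constrains experiment 2.* Write $\mathcal E$ for $\mathcal E(P_0)$ in case (a), and for the maximum in case (b). Validity on $\Omega$ and on its complement, combined with (1), gives
$$\mathbb E_2(\alpha-\pi)\le4\mathcal E,\qquad \mathbb E_2(\alpha-\pi)^2\le8\mathcal E.$$
Put $\hat u=e^{-\hat q(X)}$, so that $\pi=\hat u+f(X)\hat u(1-\hat u)$. Then
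$$D:=\big(\mathbb E_2(\hat u-\alpha)^2\big)^{1/2}\le\sqrt{8\mathcal E}+\delta.$$
We have $\mathbb E_2f(X)=0$ and $|\hat u(1-\hat u)-\alpha(1-\alpha)|\le|\hat u-\alpha|$. Hence
$$\mathbb E_2(\alpha-\hat u)\le4\mathcal E+\delta D.$$

*Step 3: validity constrains experiment 1.* Validity on $\omega_\theta$ gives
$$\mathbb E_1(\alpha-\hat u)\ge\delta\alpha(1-\alpha)-\delta\,\mathbb E_1|\hat u-\alpha|.$$
By Cauchy–Schwarz, $\mathbb E_1(\alpha-\hat u)\le\mathbb E_2(\alpha-\hat u)+\chi D$ and $\mathbb E_1|\hat u-\alpha|\le(1+\chi)D$. Combining the three steps,
$$\delta\alpha(1-\alpha)\le4\mathcal E+C\sqrt\delta\,\big(\sqrt{\mathcal E}+\delta\big).$$
For $\delta\le\delta_0$ this forces $\mathcal E\ge c\delta$. ∎

### S.3.2 Lower bounds in Theorems 1 and 2

Suppose that the family lies in the model and that $\delta\le\min\{\delta_0,M/N\}$. We claim that $\mathcal R(I)\ge c\delta$ if
$$\delta^3\le M/(16N\rho)^2\qquad\text{or}\qquad 16\rho\delta^2\le I. \tag{16}$$

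If $k=M$, Lemma S.4(a) applies, because $\delta^3\le M^3/N^3\le Mk^2/N^2$. Otherwise $k\ge1/(16\rho)$. The first alternative in (16) then permits part (a). The second gives $\mathrm{MI}(P_\theta)\le I$ by (15), so part (b) applies. This proves the claim.

For Theorem 2, form each cell from four categories, with values $1,-1,0,0$. Taking the largest $\delta$ allowed above, with $M/4$ cells, gives the lower bound.

For Theorem 1(a), use $M=j^d$ cubes and a smooth function supported inside each cube. The family lies in $\mathcal P_\beta$ when $\delta\le c_1j^{-\beta}$. Choose $j=\lfloor(c_1/\delta)^{1/\beta}\rfloor$, so that $M\ge c\delta^{-d/\beta}$. All conditions hold when $\delta$ is a small constant times either
$$\min\{r_{\rm loc},(N\rho)^{-2\beta/(3\beta+d)}\}\qquad\text{or}\qquad\min\{r_{\rm loc},\sqrt{I/\rho}\}.$$
The larger of these is at least $\frac12\min\{r_{\rm loc},r_{\rm cor}\}$. For the first choice, the bound holds at $P_0$ itself. ∎

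## S.4 Proof of Theorem 3

Constants may now depend on $\rho$ and $\bar\gamma$. Put $\tau=\bar\gamma/(\bar\gamma+d)\le1/5$. Condition 2 is equivalent to $\tau\le2\beta/(3\beta+d)$.

**Necessity.** The law $P_0$ belongs to $\mathcal P_{\bar\gamma}$. Since $\beta\le d$, Section S.3.2 gives $\mathcal E(P_0)\ge cN^{-2\beta/(3\beta+d)}$. So condition 1 implies condition 2.

**The adaptive method.** Assume condition 2. We may abstain for small $N$, so let $N$ be large.

Put $\varepsilon_j=2^{j-1}(N\rho)^{-\tau}$ for $1\le j\le J$, where $J$ is the first index with $\varepsilon_J\ge(N\rho)^{-\beta/(\beta+d)}$. Let $m_j$ be the largest power of $2^d$ not exceeding $\min\{\varepsilon_jN,\varepsilon_j^{-d/\beta}\}$. Every pair $(\varepsilon_j,m_j)$ satisfies (6). All of them use the same $\mathcal D_1$.

From the unused observations, take a second audit sample and a second reserve. For each $j$, compute from them the statistic $U_j'$ as in Algorithm S.1, with one change. The fine partition now has $M'$ cubes, where $M'$ is the least power of $2^d$ that is at least $N^2\varepsilon_1^4$. Since $\tau\le1/5$, we have $M'\ge N\ge m_j$.

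Put $\kappa=8L^2A^2/\rho$. Let $\hat\jmath$ be the first index with $U_j'\le\kappa\varepsilon_j^2$, or $J$ if there is none. Run Algorithm S.1 at index $\hat\jmath$, using the first audit sample and reserve.

Abstain if step 3 fails for any index, in either audit. This has probability at most $\sum_jCm_je^{-c/\varepsilon_j}=O(1/N)$. It therefore suffices to analyse the ideal version.

**Validity.** Given $\mathcal D_1$, the selection is independent of the final run. By (8), the miscoverage on $\omega$ is at most
$$\alpha-2C_2\varepsilon_1+\sum_j\frac{C_2}{N\rho\varepsilon_j}\le\alpha-2C_2\varepsilon_1+\frac{2C_2}{N\rho\varepsilon_1}\le\alpha.$$

**Size.** Let the law belong to $\mathcal P_\gamma$, with $\gamma\in[\beta,\bar\gamma]$. Put $r=N^{-\gamma/(\gamma+d)}$, so that $\varepsilon_1\le Cr$ and $\varepsilon_J\ge r$.

Condition on $\mathcal D_1$, and let $h_j$ be the mean of $U_j'$. Lemma S.2, inequality (11), and piecewise constant approximation give
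$$h_j\le\frac{A^2}\rho H_j^2,\qquad H_j^2\le\rho h_j+C(M')^{-2\gamma/d},\qquad \operatorname{Var}U_j'\le C\varepsilon_1^2(h_j+\varepsilon_1^2). \tag{17}$$

If $\varepsilon_j\ge r$, then $H_j\le Lm_j^{-\gamma/d}\le2L\varepsilon_j$, and hence $h_j\le\kappa\varepsilon_j^2/2$. By Chebyshev's inequality, such an index fails the test with probability at most $C\varepsilon_1^2/\varepsilon_j^2$. Consequently
$$\mathbb E\varepsilon_{\hat\jmath}\le Cr+\sum_j2\varepsilon_j\,\frac{C\varepsilon_1^2}{\varepsilon_j^2}\le Cr.$$

If $h_j>2\kappa\varepsilon_j^2$, then $j\ne J$, and index $j$ passes the test with probability at most $C\varepsilon_1^2/h_j$. Consequently
$$\mathbb E\frac{h_{\hat\jmath}}{\varepsilon_{\hat\jmath}}\le2\kappa\,\mathbb E\varepsilon_{\hat\jmath}+\sum_j\frac{C\varepsilon_1^2}{\varepsilon_j}\le Cr.$$

The remainders in (9), summed over $j$, have expectation at most $C\varepsilon_1$. Combining (9) and (17), and averaging over $\mathcal D_1$,
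$$\mathcal E\le Cr+C(M')^{-2\gamma/d}/\varepsilon_1 .$$

Put $x=\gamma/d$. The last term is at most $CN^{-2x(2-4\tau)+\tau}$. Condition 2 gives $x\ge\beta/d\ge\tau/(2-3\tau)$. Using $\tau\le1/5$,
$$2x(2-4\tau)-\tau-x=x(3-8\tau)-\tau\ \ge\ x(2-3\tau)-\tau\ \ge\ 0.$$
The last term is therefore at most $CN^{-\gamma/d}\le Cr$, which proves condition 1. ∎
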